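# Exact Tightness of Lipschitz Certificates for Wasserstein Robust Training of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (WDRO) coincides with Lipschitz regularization for linear models, while for a fixed deep network the Lipschitz certificate can be arbitrarily loose. We determine how much of this gap survives training when the network size is unrestricted. To every convex classification loss we attach an explicit set, its *tight span*. We prove that WDRO training and Lipschitz-regularized training have the same value for all data, radii and norms if and only if the loss realizes every point of this set. Among label-symmetric losses without strictly dominated predictions, essentially one passes the test: the multiclass hinge loss. For it, a linear program returns a globally optimal ReLU network, an exact certificate and a matching distributional attack. For cross-entropy, the certificate loses exactly a factor 2 in the radius, and under $\ell_\infty$ perturbations no polynomial-time certified training method does better unless $\mathrm P=\mathrm{NP}$. For vector regression, the gap equals a Lipschitz extension modulus up to universal constants, and it can grow with the dimension.

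## 1 Introduction

WDRO trains a model against every distribution within transport distance $\epsilon$ of the data. Its inner supremum is hard to evaluate for neural networks, so it is commonly replaced by the empirical loss plus $\epsilon$ times a Lipschitz constant. This replacement is exact when the loss is convex in the input, which covers linear models (Mohajerin Esfahani & Kuhn, 2018; Shafieezadeh-Abadeh et al., 2019). Le et al. (2025) pursued the same exactness for deep networks with cross-entropy and margin losses. They bounded the WDRO value of a ReLU network through its activation cells, gave a sufficient condition for their bounds to agree, and proposed a distributional attack on $2N$ points. Exactness cannot hold for every network, since a small, narrow spike inflates the Lipschitz constant while hardly changing the WDRO value. A learner, however, chooses the network. The question that decides whether Lipschitz certificates are adequate is therefore whether the *best* certificate equals the *best* WDRO value. We answer it as follows.

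1. We characterize all convex classification losses for which the two optimal values always agree (Theorem 3.1). The criterion holds at every radius and needs no convexity in the input.

2. We solve the criterion for label-symmetric losses without strictly dominated predictions. In every $\ell_r$ threat model, only the multiclass hinge loss is tight (Theorem 3.2). With $K\ge3$ classes, calibration forces a gap, whose smallest value for $r\in\{1,\infty\}$ is $2-2/K$. For cross-entropy the gap is exactly 2, and one extra logit removes it (Theorem 3.3).

3. For regression, we identify the gap with a Lipschitz extension modulus (Theorem 3.4). With the Euclidean loss and $n$ inputs, it is at most $\sqrt2$ for $r=2$, of order $\sqrt{\log n}$ for $r=\infty$, and of order $\sqrt n$ for $r=1$.

4. We give polynomial-time constructions attaining the factors 1 and 2, and show that the factor 2 is computationally optimal for $r=\infty$ (Theorems 4.1 and 4.2).

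Throughout, networks may grow with the dataset. We make no claim about a fixed architecture.

## 2 Preliminaries

**Notations** We write $\boldsymbol e_k$ for basis vectors, $\mathbf 1$ for the all-ones vector and $[\cdot]_+=\max\{0,\cdot\}$. Vector inequalities are coordinatewise. Inputs lie in $\mathbb R^n$ with the norm $\|\cdot\|=\|\cdot\|_r$, $1\le r\le\infty$. A dataset is $\mathbb P_N=\sum_{i=1}^N\mu_i\boldsymbol\delta_{(x_i,y_i)}$ with positive weights, and inputs may repeat. In classification, the labels are $1,\dots,K$ with $K\ge2$, and each occurs in the dataset. Vectors of losses in $\mathbb R^K$ are measured in $\|\cdot\|_\infty$.

**Wasserstein Distributionally Robust Optimization (WDRO)** A predictor $\theta$ maps inputs to a set $\mathcal A$ of predictions, such as logits, and has Borel losses $x\mapsto\ell(\theta(x),y)$. Transport preserves labels and costs $\|x-x'\|$. For $\epsilon>0$, put

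$$\mathcal R(\theta,\epsilon)=\sup_{\mathcal W_1(\mathbb P,\mathbb P_N)\le\epsilon}\mathbb E_{\mathbb P}\,\ell(\theta(x),y),\qquad \mathcal R^\star(\epsilon)=\inf_\theta\mathcal R(\theta,\epsilon).$$

**Lipschitz Certificate** Let $\boldsymbol L(\theta)=\sup_y\operatorname{Lip}\big(\ell(\theta(\cdot),y)\big)$ and

$$\mathcal C(\theta,\epsilon)=\mathbb E_{\mathbb P_N}\,\ell(\theta(x),y)+\epsilon\boldsymbol L(\theta),\qquad \mathcal C^\star(\epsilon)=\inf_\theta\mathcal C(\theta,\epsilon).$$

Then $\mathcal R\le\mathcal C$. Since $\boldsymbol L(\theta)$ is the smallest valid constant, our lower bounds also cover Jacobian and layerwise estimates of it. The *gap* $\gamma_{r,n}(\ell)$ is the least $\gamma\ge1$ such that

$$\mathcal C^\star(\epsilon)\le\mathcal R^\star(\gamma\epsilon)\quad\text{for all datasets and all }\epsilon>0.\tag{1}$$

The loss is *tight* if its gap is 1.

The infima range over all predictors. If $\ell$ is convex in the prediction, restricting to ReLU networks leaves $\mathcal R^\star$ unchanged (Lemma A.1), so all lower bounds on the gap apply to ReLU networks. Our upper bounds for the hinge, cross-entropy and regression losses also hold for ReLU networks.

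**Classification Losses** Define

$$A=\{(\ell(\alpha,1),\dots,\ell(\alpha,K)):\alpha\in\mathcal A\},\qquad S=A+\mathbb R^K_+ .$$

We assume that $A$ is closed and bounded below, so that $S$ is closed. We call the loss:

- *convex* if $S$ is convex, as it is when each $\ell(\cdot,k)$ is convex;
- *symmetric* if $S$ is invariant under permutations of the labels;
- *reduced* if no prediction is strictly worse than another on every label;
- *nontrivial* if no prediction is best for all labels at once;
- *calibrated* if no prediction minimizes the expected loss for two label distributions with different unique modes.

The last property follows from classification calibration in the usual sense (Tewari & Bartlett, 2007). Two losses with the first four properties are

$$\ell_{\rm CE}(\theta,k)=\log\sum_je^{\theta_j}-\theta_k,\qquad \ell_{\rm H}(\theta,k)=\Big[1+\max_{j\ne k}\theta_j-\theta_k\Big]_+ .$$

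The hinge loss $\ell_{\rm H}$ (Crammer & Singer, 2001) is a shifted and truncated form of the unnormalized DLR margin used in the proofs of Le et al. (2025). The corresponding sets are

$$S_{\rm CE}=\Big\{z:\sum_ke^{-z_k}\le1\Big\},\qquad S_{\rm H}=\{z\ge0:z_j+z_k\ge2\text{ for }j\ne k\}.$$

## 3 Tightness of Lipschitz Certificates after Training

By duality (Lemma A.1), WDRO training for classification reads

$$\mathcal R^\star(\epsilon)=\inf\Big\{\lambda\epsilon+\sum_i\mu_iv_{y_i}(x_i)\ :\ v:\mathbb R^n\to S\text{ is }\lambda\text{-Lipschitz}\Big\}.\tag{2}$$

The value $\mathcal C^\star(\epsilon)$ is the same infimum with $A$ in place of $S$. The gap thus measures the cost of turning a Lipschitz *upper bound* on the losses into actual Lipschitz losses.

*Remark.* For binary cross-entropy, two confident and opposite predictions have loss vectors near $(0,t)$ and $(t,0)$. The segment between them lies in $S$ and has length about $t$. A path in $A$ must pass through $(\log2,\log2)$ and has length about $2t$.

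### 3.1 Exact Characterization of Tight Losses

**Definition 3.1** (Tight span). Let $B_k=\{w\in S:w-\delta\boldsymbol e_k\notin S\text{ for all }\delta>0\}$, and let

$$g_k(z)=\sup_{w\in B_k}\big(w_k-\|w-z\|_\infty\big).$$

The *tight span* of the loss is $T=\{z\in S:z_k=g_k(z)\text{ for all }k\}$.

Every minimal vector of $S$ lies in $T$. A dominated vector also lies in $T$ when each of its coordinates is held up, through the Lipschitz constraint, by a vector in which that coordinate cannot be lowered.

**Theorem 3.1** (Tight losses). *For a convex loss, the following are equivalent.*

1. *$T\subseteq A$.*
2. *The loss is tight for every $r$ and every $n$.*
3. *The loss is tight for some $r\in\{1,\infty\}$ and some $n\ge K$.*

*Proof.* For sufficiency, we build a 1-Lipschitz map from $S$ to $T$ that never raises a coordinate. For necessity, tightness lets us round any map in (2) to a random $A$-valued map. We then construct a map on $K$ rays whose rounding is forced to approach a given point of $T$. The full proof is in Appendix B.1. $\square$

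For cross-entropy, $T=S_{\rm CE}$. Indeed, the ray $z+\tau(2\boldsymbol e_k-\mathbf 1)$, $\tau\ge0$, meets the boundary of $S_{\rm CE}$, and the meeting point shows that $g_k(z)=z_k$. Tightness therefore requires a network to output all positive *sub*-probability vectors, which softmax cannot do.

### 3.2 Uniqueness of the Hinge Loss and the Cost of Calibration

For symmetric reduced losses, the criterion has an explicit solution, and necessity extends to every $r$.

**Theorem 3.2** (Uniqueness). *Fix $1\le r\le\infty$ and $n\ge K$. A convex, symmetric, reduced and nontrivial loss is tight if and only if $S=c\mathbf 1+mS_{\rm H}$ for some $c\in\mathbb R$ and $m>0$.*

In other words, its undominated predictions are those of the hinge loss, up to a shift and a scale. The proof is in Appendix B.2.

The hinge loss is not calibrated when $K\ge3$. The next result, proved in Appendix B.3, quantifies this conflict.

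**Theorem 3.3** (Sharp gaps).

1. *Let $n\ge K$. Every convex, symmetric, reduced and calibrated loss satisfies*
$$\gamma_{r,n}(\ell)\ge\begin{cases}2-2/K,&r\in\{1,\infty\},\\ \big(2/(1+(K-1)^{1-r})\big)^{1/r},&1<r<\infty.\end{cases}$$
*The first bound is attained.*
2. *Cross-entropy has $\gamma_{r,n}(\ell_{\rm CE})=2$ for all $r$, $n$ and $K$.*
3. *Add a logit $\theta_0$ that belongs to no class, and use the loss $\log\sum_{j=0}^Ke^{\theta_j}-\theta_k$. The optimal certificate for this loss equals the value $\mathcal R^\star(\epsilon)$ of ordinary cross-entropy.*

### 3.3 Tightness for Vector Regression

Let $Y$ be a finite-dimensional normed space and $\ell(\alpha,y)=\|\alpha-y\|_Y$, so that $\boldsymbol L(\theta)=\operatorname{Lip}(\theta)$. Write $X=\ell_r^n$. Here we compare values, through

$$\Gamma(X,Y)=\inf\{\Gamma:\mathcal C^\star(\epsilon)\le\Gamma\,\mathcal R^\star(\epsilon)\text{ for all datasets and all }\epsilon>0\}.$$

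The *extension modulus* $e(X,Y)$ is the least $e$ such that every 1-Lipschitz map from a finite subset of $X$ to $Y$ has an $e$-Lipschitz extension to $X$.

**Theorem 3.4** (Regression). *For all $X$ and $Y$,*

$$\tfrac12\,e(X,Y)\le\Gamma(X,Y)\le5\,e(X,Y).$$

*For all $n$ and $m$, $\Gamma(\ell_2^n,\ell_2^m)\le\sqrt2$. For $m\ge n\ge2$,*

$$\Gamma(\ell_\infty^n,\ell_2^m)=\Theta(\sqrt{\log n}),\qquad\Gamma(\ell_1^n,\ell_2^m)=\Theta(\sqrt n).$$

The reason is that WDRO compares each new prediction only with the data, whereas a Lipschitz certificate also compares new predictions with one another. The proof is in Appendix B.4.

## 4 Tractable Training and a Universal Distributional Attack

For the hinge loss, one linear program gives the network and its dual gives the attack. Write $d_{ij}=\|x_i-x_j\|$, and let $\mathcal E$ be the set of unordered pairs of samples with different labels.

---

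**Algorithm 1** Optimal network and universal attack

1. Minimize $\lambda\epsilon+\sum_i\mu_ia_i$ over $\lambda,a\ge0$, subject to $a_i+a_j+\lambda d_{ij}\ge2$ for $\{i,j\}\in\mathcal E$. Let $V$ be the optimal value.
2. Set $\theta_k(x)=\max_{i:y_i=k}\big[1-a_i-\lambda\|x-x_i\|\big]_+$.
3. Find a basic optimal solution of the dual: maximize $2\sum_{\mathcal E}\pi_{ij}$ over $\pi\ge0$, subject to $\sum_j\pi_{ij}\le\mu_i$ for all $i$ and $\sum_{\mathcal E}\pi_{ij}d_{ij}\le\epsilon$.
4. For each $\{i,j\}\in\mathcal E$ with $i<j$, move mass $\pi_{ij}$ from $(x_i,y_i)$ to $(x_j,y_i)$. Call the result $\mathbb P_{\rm adv}$.

---

**Theorem 4.1** (Hinge loss). *The output of Algorithm 1 satisfies*

$$\mathcal C(\theta,\epsilon)=\mathcal R(\theta,\epsilon)=\mathcal R^\star(\epsilon)=V.$$

*The distribution $\mathbb P_{\rm adv}$ lies in the Wasserstein ball, has at most $2N+1$ atoms, and forces expected loss at least $V$ on every predictor.*

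For $r\in\{1,\infty\}$, the predictor $\theta$ is a ReLU network with $O(Nn)$ units. For other $r$, replace the norm in step 2 by a polyhedral norm between $\|\cdot\|$ and $(1+\delta)\|\cdot\|$. This gives a ReLU network whose certificate is at most $(1+\delta)V$.

For cross-entropy, the factor 2 can be reached efficiently, and for $r=\infty$ no other efficient certificate improves on it.

**Theorem 4.2** (Computation). *Let $n$, $K$ and an accuracy $\delta\in(0,1)$ be part of the input.*

1. *For cross-entropy and $r\in\{1,\infty\}$, one can compute in polynomial time a ReLU network with $O(N(n+K))$ units and $\mathcal C(\theta,\epsilon)\le\mathcal R^\star(2\epsilon)+\delta$.*
2. *For cross-entropy, $r=\infty$ and any fixed $\gamma\in[1,2)$, it is NP-hard to output a number between $\mathcal R^\star(\epsilon)$ and $\mathcal R^\star(\gamma\epsilon)+\delta$.*
3. *For $r=2$ and any loss convex in the prediction, an explicit convex program with $N^{O(\delta^{-1}\log(2/\delta))}$ constraints has its value between $\mathcal R^\star(\epsilon)$ and $\mathcal R^\star((1+\delta)\epsilon)$.*

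Any sound certificate for any predictor is at least $\mathcal R^\star(\epsilon)$. Part 2 therefore covers every method that trains a model and certifies it. The proofs are in Appendices B.5 and B.6.

## 5 Related Work

**Robustness Certificates** For a fixed nonconvex model, Cranko et al. (2021) bound the slack of the Lipschitz certificate by a measure of nonconvexity, and Husain (2020) characterizes when it is attained. Gao et al. (2024) prove an asymptotic equivalence with variation regularization as the radius shrinks, and Chu (2026) replaces the linear penalty by a concave one. These results bound the risk of a given model, whereas ours compare the two training optima at a fixed radius. For point-wise certificates, distance functions show that a Lipschitz constraint need not restrict the decision boundary (Béthune et al., 2022; Leino, 2023). That argument does not control the value of a loss, which is where our gaps arise.

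**Optimal Classifiers and Attacks** Transport duals for optimal robust classifiers appear in Gao et al. (2018), Bhagoji et al. (2019) and García Trillos et al. (2023). Zhu et al. (2022) relate a multiclass problem with the expected zero–one loss to Lipschitz regularization. Algorithm 1 builds on the pairing idea of this literature and on the Lipschitz classifiers of von Luxburg & Bousquet (2004). To our knowledge, the characterization over all convex losses, the uniqueness theorem and the sharp factor for cross-entropy are new.

**Metric Geometry** The name and the retraction in Theorem 3.1 are adapted from the tight span of a metric (Isbell, 1964; Dress, 1984). The set $S$ is known as the superprediction set in online learning. The upper bound 2 for cross-entropy is the normalization factor of the exponential mechanism (McSherry & Talwar, 2007). Our $\sqrt2$ bound adapts the classical proof of Kirszbraun's theorem, and Theorem 4.2(3) adapts the core-set argument of Bădoiu & Clarkson (2003).

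## 6 Conclusions

For sufficiently large networks, the loss determines whether Lipschitz regularization solves WDRO. It does so exactly for the hinge loss and up to a factor 2 in the radius for cross-entropy, while in regression it can miss by a factor growing with the dimension. Two questions remain open: the analogue of Theorem 3.1 for a single norm with $1<r<\infty$, outside the class of Theorem 3.2, and the best constant for Euclidean regression.

## A Preliminaries on Duality and ReLU Networks

Call $(\lambda,a)\in\mathbb R_+\times\mathbb R^N$ *feasible* if, for every $x$, some prediction $\alpha$ satisfies

$$\ell(\alpha,y_i)\le a_i+\lambda\|x-x_i\|\quad\text{for all }i.\tag{3}$$

**Lemma A.1.** *The value $\mathcal R^\star(\epsilon)$ is the infimum of $\lambda\epsilon+\sum_i\mu_ia_i$ over feasible pairs. In classification, (2) holds. If the loss is convex in the prediction, ReLU networks approach this infimum.*

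*Proof.* For a fixed $\theta$, Lagrange duality for the single transport constraint gives

$$\mathcal R(\theta,\epsilon)=\inf_{\lambda\ge0}\Big\{\lambda\epsilon+\sum_i\mu_i\sup_x\big(\ell(\theta(x),y_i)-\lambda\|x-x_i\|\big)\Big\};$$

see Gao & Kleywegt (2023). Hence $\mathcal R^\star$ is at least the stated infimum.

Conversely, take a feasible pair and increase $\lambda$ slightly so that it is positive. One fixed prediction then satisfies (3) outside a ball. Triangulate $\mathbb R^n$ along a grid, with simplices of diameter at most $\delta$. At each vertex choose a prediction satisfying (3), using the fixed one outside the ball.

Copying the prediction of a vertex to its simplex gives (3) everywhere, with $a_i+\lambda\delta$ in place of $a_i$. If the loss is convex in the prediction, affine interpolation gives the same bound. The interpolant is continuous and piecewise affine with finitely many pieces, so it is a ReLU network (Arora et al., 2018).

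For (2), a feasible pair gives $v_k(x)=\min_{i:y_i=k}(a_i+\lambda\|x-x_i\|)$, and a map $v$ gives $a_i=v_{y_i}(x_i)$. $\square$

**Lemma A.2.** *Suppose that predictions range over a vector space, and that the loss is either $C^1$ with finitely many labels or a norm loss. If $\theta$ is locally Lipschitz, then $\mathcal C(\theta,\epsilon)$ is at least the infimum of $\mathcal C(\cdot,\epsilon)$ over ReLU networks.*

*Proof.* Choose a compactly supported cutoff $\chi$ with values in $[0,1]$, equal to 1 at every $\|x_i\|$, and with $|t\chi'(t)|\le\delta$. The map $x\mapsto\chi(\|x\|)x$ is $(1+\delta)$-Lipschitz. After precomposing with it, $\theta$ is Lipschitz and constant outside a ball.

Next mollify $\theta$. This averages its Jacobian over small balls and does not increase $\operatorname{Lip}(\theta)$. For a $C^1$ loss, $\nabla\ell$ is uniformly continuous on bounded sets, so the chain rule shows that $\boldsymbol L$ increases by $o(1)$. Finally, interpolate on fine grid triangulations. Both values and Jacobians converge uniformly. $\square$

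## B Proofs

The lower bounds for classification use three lemmas, stated and proved in Appendix B.7. All random variables below have finitely many outcomes, each of positive probability. Since $S$ is closed, convex, upward closed and bounded below, it is the convex hull of its extreme points plus $\mathbb R_+^K$.

### B.1 Proof of Theorem 3.1

The implication from 2 to 3 is immediate.

**Proof of Sufficiency** Each $g_k$ is 1-Lipschitz and satisfies $g_k(z)\le z_k$. Let $\Pi_k$ replace the coordinate $z_k$ by $(z_k+g_k(z))/2$. Then $\Pi_k$ is 1-Lipschitz and $\Pi_kz\le z$.

For $z\in S$, choose $h\ge0$ with $z-h\boldsym e_k\in B_k$. This vector shows that $g_k(z)\ge z_k-2h$. Hence $\Pi_kz\ge z-h\boldsymbol e_k$, and so $\Pi_kz\in S$.

Apply $\Pi_1,\dots,\Pi_K$ cyclically. The iterates decrease and are bounded below, so they converge to some $\Pi z\in S$. By continuity, every $\Pi_k$ fixes the limit, which means that $\Pi z\in T$. The map $\Pi$ is 1-Lipschitz and satisfies $\Pi z\le z$.

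If $T\subseteq A$, replacing $v$ by $\Pi\circ v$ in (2) gives $\mathcal C^\star\le\mathcal R^\star$.

**Proof of Necessity** Suppose first that $S$ has a single extreme point $z^0$. Then $S=z^0+\mathbb R_+^K$ and $T=\{z^0\}\subseteq A$. We may therefore assume that there are two distinct extreme points.

Fix $z\in T$ and $\delta>0$. For each $k$, choose $w^k\in B_k$ with

$$w^k_k-\|w^k-z\|_\infty\ge z_k-\delta.$$

Let $\omega^k:[0,\infty)\to S$ run straight from $z$ to $w^k$ at unit speed, and then follow a pinning path for $w^k$ from Lemma B.2. After its last marked time, extend $\omega^1$ so that it visits one extreme point and then runs straight to another at unit speed. Mark these two visits as well. We call this the *normalizing segment*.

We place these paths on rays in $\mathbb R^n$. With $x^{(j)}$ denoting coordinates, put

$$\begin{aligned}
r=1:&\quad p_k=\boldsymbol e_k,& h_k(x)&=\Big[x^{(k)}-\sum_{j\ne k}|x^{(j)}|\Big]_+,\\
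r=\infty:&\quad p_k=2\boldsymbol e_k-\mathbf 1,& h_k(x)&=\tfrac12\Big[x^{(k)}-\max_{j\ne k}x^{(j)}\Big]_+.
\end{aligned}$$

Each $p_k$ is a unit vector, each $h_k$ is 1-Lipschitz, and $h_k(\tau p_k)=\tau$ for $\tau\ge0$. At any point, at most one $h_k$ is positive. Hence

$$v(x)=z+\sum_k\big(\omega^k(h_k(x))-z\big)$$

takes values in $S$. It is 1-Lipschitz, because a segment between points with different positive $h_k$ contains a point where all of them vanish.

Apply Lemma B.1 with $\gamma=1$ to the origin and the marked points on the rays, obtaining $(U,L)$. By Lemma B.2(a), $U$ agrees with $v$ at both ends of the normalizing segment. Thus $L\ge1$ in every outcome, and $\mathbb EL\le1$ forces $L=1$.

By Lemma B.2(b), $U_k=w^k_k$ at the point where the $k$th pinning path starts. This point is at distance $\|w^k-z\|_\infty$ from the origin. Hence $U_k(0)\ge z_k-\delta$ for all $k$, in every outcome.

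Since $\mathbb EU(0)\le z$, some outcome has $\sum_kU_k(0)\le\sum_kz_k$. In that outcome, $U(0)\in A$ is within $K\delta$ of $z$. As $A$ is closed, $z\in A$. $\square$

### B.2 Proof of Theorem 3.2

**Proof of Sufficiency** Tightness is unchanged by shifting or rescaling the loss, so let $S=S_{\rm H}$. The value $\mathcal R^\star$ depends only on $S$. The predictor of Theorem 4.1 uses only the loss vectors $\mathbf 1+s(\mathbf 1-2\boldsymbol e_k)$ with $0\le s\le1$. These are minimal in $S$, so they belong to $A$.

**Proof of Necessity** Shift the loss so that $\min\{c:c\mathbf 1\in S\}=0$. By symmetry and convexity, $S$ is preserved when any group of coordinates is replaced by its average. Consequently,

$$\sum_kw_k\ge0\ \text{ on }S,\qquad\min_kw_k\le0\ \text{ on }A.\tag{4}$$

The first statement shows that $0$ is minimal in $S$, so $0\in A$. The second then follows because the loss is reduced.

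For $1\le j\le K-1$, we need $j+1$ unit vectors with a common pairwise distance $\beta_j$. For $r\in\{1,\infty\}$, the vectors $p_k$ above give $\beta_j=2$. Otherwise, normalize the vectors $\boldsymbol e_i-\frac1j\sum_{k\le j+1,\,k\ne i}\boldsymbol e_k$, where $i\le j+1$. This gives

$$\beta_j=\Big(1+\frac1j\Big)\Big(\frac2{1+j^{1-r}}\Big)^{1/r}.\tag{5}$$

In all cases, $\beta_1=2$ and $\beta_j>1+1/j$ for $j\ge2$.

Let $j$ be the largest number of negative coordinates of a vector in $S$. Nontriviality and (4) give $1\le j\le K-1$. Take any vector with $j$ negative coordinates. By averaging, we may assume that these equal $-s<0$ and that the others equal some $t$. Keeping $s$ fixed, choose $t$ minimal.

We have $t\ge js$, since otherwise averaging $j+1$ coordinates would make all of them negative. Moreover, no single coordinate equal to $t$ can be lowered within $S$, since averaging would then lower $t$.

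We claim that tightness implies

$$\beta_j\le1+s/t.\tag{6}$$

Suppose not. Choose $\rho<t$ and $\eta>0$ with $\beta_j\rho\ge t+s+3\eta$. For $i\le j+1$, let $w^i$ equal $-s$ on $\{1,\dots,j+1\}\setminus\{i\}$ and $t$ elsewhere. Every label $k$ has some $i$ with $w^i_k=t$, and then $w^i\in B_k$.

Take pinning paths for the $w^i$, started at time $\rho$, that stay within $\eta$ of their starting points until time $\Lambda$. Append a normalizing segment to one of them after time $\Lambda$; two extreme points exist by nontriviality. The paths have a bound independent of $\Lambda$. For large $\Lambda$, Lemma B.3 therefore gives a 1-Lipschitz map $v:\mathbb R^n\to S$ lying below these paths on the rays.

Apply Lemma B.1 to the origin and the marked points. As before, $L=1$, and $U_k(\rho p_i)=t$ whenever $w^i_k=t$. Thus $U_k(0)\ge t-\rho>0$ for every $k$. This contradicts (4) and proves (6).

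Since $s/t\le1/j$, inequality (6) forces $j=1$ and $t=s$. Put $m=-\inf_{w\in S}w_1>0$. The initial vector was arbitrary, so convexity and closedness give

$$s(\mathbf 1-2\boldsymbol e_k)\in S\qquad\text{for }0\le s\le m.$$

Every $w\in S$ satisfies $w\ge-m\mathbf 1$. It also satisfies $w_i+w_k\ge0$ for $i\ne k$, since otherwise averaging would create two negative coordinates. Conversely, any vector satisfying these inequalities dominates one of the displayed vectors. Hence $S=m(S_{\rm H}-\mathbf 1)$. $\square$

### B.3 Proof of Theorem 3.3

**Calibrated Losses** Normalize as in (4), and let $S_2=\{(t,b):(t,b,\dots,b)\in S\}$.

Suppose that $b\ge0$ throughout $S_2$. By averaging, any $K-1$ coordinates then have nonnegative sum on $S$. So the loss vector $0\in A$ is optimal for the uniform distribution on any $K-1$ labels, and for all mixtures of such distributions. Mixing those whose support contains $k$ gives a distribution with unique mode $k$. This holds for every $k$, contradicting calibration.

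Thus $S_2$ has an extreme point $(t,-s)$ with $s>0$, and (4) gives $t\ge(K-1)s$. Let $w^k$ equal $t$ in coordinate $k$ and $-s$ elsewhere. Apply Lemma B.3 to the constant paths $w^k$, with $\eta=0$ and $\rho=(t+s)/\beta_{K-1}$. Then apply Lemma B.1 to the origin and the points $\rho p_k$, for any $\gamma$ satisfying (1).

At $\rho p_k$, the pair formed by $U_k$ and the average of the other coordinates lies in $S_2$. Its mean is at most $(t,-s)$, so Lemma B.2(a) gives $U_k(\rho p_k)=t$. By (4), every outcome has some $k$ with $U_k(0)\le0$. Therefore

$$\gamma\ge\mathbb EL\ge t/\rho\ge\beta_{K-1}(1-1/K).$$

Substituting $\beta_{K-1}=2$ or (5) gives the stated bounds.

For attainment, take $\ell(p,k)=1-p_k$ on the probability simplex, which has all four required properties. For $z\in S$, the vector $q=[\mathbf 1-z]_+$ has $\sum_kq_k\le1$. The prediction

$$p=q+\tfrac1K\Big(1-\sum_kq_k\Big)\mathbf 1$$

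has losses at most $z$ and is a $(2-2/K)$-Lipschitz function of $z$. Now use (2).

**Cross-Entropy** Given $v$ as in (2), use the logits $\theta=-v$. Then

$$\ell_{\rm CE}(\theta,k)=v_k+\log\sum_je^{-v_j}\le v_k,$$

and this loss is $2\lambda$-Lipschitz. Thus the gap is at most 2. Lemma A.2 gives the same bound for ReLU networks.

For the lower bound, take a large $t$ and put $c=-\log(1-(K-1)e^{-t})\in(0,t)$. The vectors $(c,t,t,\dots,t)$ and $(t,c,t,\dots,t)$ are extreme in $S_{\rm CE}$, by strict convexity of $\sum_ke^{-z_k}$. Let $v$ traverse the segment between them at unit speed as a function of the first input coordinate, and be constant beyond its ends.

Apply Lemma B.1 to the two ends and the midpoint. By Lemma B.2(a), $U=v$ at the ends. At the midpoint, every coordinate of $U$ is therefore at least $t-Lt/2$, while some coordinate is at most $\log K$. Hence $L\ge2-2(\log K)/t$. Let $t\to\infty$.

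**One Extra Logit** Deleting $\theta_0$ lowers every loss, so the extra logit cannot lower $\mathcal R^\star$. Conversely, given $v$ as in (2), put

$$\theta_k=-v_k-\delta,\qquad\theta_0=\log\Big(1-\sum_{k\ge1}e^{-v_k-\delta}\Big).$$

These logits are locally Lipschitz, and their loss vector is exactly $v+\delta\mathbf 1$. Let $\delta\to0$. Lemma A.2 again transfers the result to ReLU networks. $\square$

### B.4 Proof of Theorem 3.4

Write $e=e(X,Y)\ge1$.

**Proof of Upper Bound** Take a feasible pair $(\lambda,a)$. Condition (3) at $x=x_i$ gives $a_i\ge0$ and

$$\|y_i-y_j\|_Y\le a_i+a_j+\lambda d_{ij}.$$

Process the samples in increasing order of $a_i$. Keep $i$ if $\lambda d_{ij}>a_i/2$ for every previously kept $j$. On the kept samples, $x_i\mapsto y_i$ is $5\lambda$-Lipschitz, so it has a $5e\lambda$-Lipschitz extension $\theta$.

A discarded sample $i$ has a kept sample $j$ with $a_j\le a_i$ and $\lambda d_{ij}\le a_i/2$. Hence

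$$\|\theta(x_i)-y_i\|_Y\le5e\lambda d_{ij}+2a_i+\lambda d_{ij}\le5ea_i.$$

This proves $\mathcal C^\star\le5e\,\mathcal R^\star$.

**Proof of Lower Bound** Take 1-Lipschitz data with distinct inputs and uniform weights. Let $L_0$ be the least Lipschitz constant of an interpolant. If $x_j$ is nearest to $x$, then $\|y_j-y_i\|_Y\le d_{ij}\le2\|x-x_i\|$. Hence $\mathcal R^\star(\epsilon)\le2\epsilon$.

Let $d_0=\min_{i\ne j}d_{ij}$. For any $\theta$, the map

$$\theta(x)+\sum_i\big(y_i-\theta(x_i)\big)\big[1-\|x-x_i\|/d_0\big]_+$$

interpolates the data. Therefore $L_0\le\operatorname{Lip}(\theta)+d_0^{-1}\sum_i\|y_i-\theta(x_i)\|_Y$. For $\epsilon\le d_0/N$, this gives $\mathcal C^\star(\epsilon)\ge\epsilon L_0$. The supremum of $L_0$ over such data is $e$.

**Euclidean Inputs and Outputs** Given a feasible pair, put $b_i=2a_i^2$ and $L=\sqrt2\lambda$. Call a finite family of triples $(x_i,y_i,b_i)$ *admissible* if every probability vector $\pi$ satisfies

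$$\Delta(\pi):=\sum_i\pi_i\big(b_i+L^2\|x_i-\bar x\|^2-\|y_i-\bar y\|^2\big)\ge0,$$

where $\bar x$ and $\bar y$ are the $\pi$-means. Our family is admissible. To see this, square (3) at $x=\bar x$ and use that $\bar y$ minimizes the mean squared distance to the $y_i$.

For an admissible family and any $x$, the minimax theorem, with $y$ in the convex hull of the $y_i$, gives

$$\min_y\max_i\big(\|y-y_i\|^2-b_i-L^2\|x-x_i\|^2\big)=\max_\pi\big(-\Delta(\pi)-L^2\|x-\bar x\|^2\big)\le0.$$

Add the triple $(x,y,0)$, where $y$ is a minimizer. The family stays admissible, because giving the new triple weight $\tau$ and the old ones weights $(1-\tau)\pi$ yields

$$(1-\tau)^2\Delta(\pi)+\tau(1-\tau)\sum_i\pi_i\big(b_i+L^2\|x-x_i\|^2-\|y-y_i\|^2\big)\ge0.$$

Perform this step successively at $x_1,\dots,x_N$. The new values form an $L$-Lipschitz map and lie within $\sqrt2a_i$ of the labels. Kirszbraun's theorem extends this map with the same constant. Hence $\mathcal C^\star\le\sqrt2\,\mathcal R^\star$.

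**Dimension Dependence** The required orders of $e$ follow from classical results.

For the upper bounds, Kirszbraun's theorem and comparison of norms give $e(\ell_1^n,\ell_2^m)\le\sqrt n$. For $2\le p<\infty$, Lipschitz maps from subsets of $\ell_p$ to Hilbert space extend with loss $O(\sqrt p)$ (Naor et al., 2006). Taking $p=\max\{2,\log n\}$ gives $e(\ell_\infty^n,\ell_2^m)=O(\sqrt{\log n})$.

For the lower bounds, $\ell_1^n$ and $\ell_\infty^n$ contain subspaces $E$ that are 2-isomorphic to Euclidean space, of dimensions $\Omega(n)$ and $\Omega(\log n)$ respectively (Figiel et al., 1977). Normalize the isomorphism to have norm 1. By the Arzelà–Ascoli theorem, it has an $e$-Lipschitz extension to $X$. It then has a linear extension $W$ of norm at most $e$ (Benyamini & Lindenstrauss, 2000, Theorem 7.2).

Let $\pi_2$ denote the 2-summing norm. Grothendieck's theorem gives $\pi_2(W)=O(\|W\|)$ for maps from either space into Hilbert space, while the identity on $E$ has 2-summing norm $\sqrt{\dim E}$ (Pisier, 1986). Thus $\sqrt{\dim E}\le2\pi_2(W)=O(e)$. $\square$

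### B.5 Proof of Theorem 4.1

**Proof of Upper Bound** The constraints and the triangle inequality show that at most one logit is positive at any point. If it is $\theta_k(x)\le1$, the loss vector is $\mathbf 1+\theta_k(x)(\mathbf 1-2\boldsymbol e_k)$. A segment between points with different positive logits contains a point where all logits vanish. Hence $\boldsymbol L(\theta)\le\lambda$.

At a sample with $y_i=k$, we have $\theta_k(x_i)\ge[1-a_i]_+$ and $\theta_j(x_i)\le[a_i-1]_+$ for $j\ne k$. Its loss is thus at most $a_i$, and $\mathcal C(\theta,\epsilon)\le V$.

**Proof of Lower Bound** The attack costs $\sum_{\mathcal E}\pi_{ij}d_{ij}\le\epsilon$. The capacity constraints let us assign to each pair its own mass $\pi_{ij}$ of each of the labels $y_i$ and $y_j$ at $x_j$. The losses of two different labels sum to at least 2, and all losses are nonnegative. Every predictor therefore pays at least $2\sum_{\mathcal E}\pi_{ij}=V$.

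A basic solution has at most $N+1$ positive entries, so the attack adds at most $N+1$ atoms. $\square$

### B.6 Proof of Theorem 4.2

**Proof of Upper Bound** Consider the convex program

$$\min\ 2\epsilon\lambda+\sum_i\mu_i\ell_{\rm CE}(u^i,y_i)\quad\text{subject to }\lambda\ge0,\ \ \|u^i-u^j\|_\infty\le\lambda d_{ij}.$$

Taking $u^i=-v(x_i)$ in (2) shows that its value is at most $\mathcal R^\star(2\epsilon)$. The network $\theta_k(x)=\max_i(u^i_k-\lambda\|x-x_i\|)$ interpolates the $u^i$, has $\boldsymbol L(\theta)\le2\lambda$, and has the stated size.

Comparison with zero logits bounds $\lambda$ by $(\log K)/(2\epsilon)$ and the loss of sample $i$ by $(\log K)/\mu_i$. Every label occurs, so after a common shift all logits have bounds of polynomial bit length. The ellipsoid method therefore solves the program to accuracy $\delta$ in polynomial time.

**Proof of Lower Bound** For every fixed small $\sigma>0$, it is NP-hard to distinguish $N$-vertex graphs with a clique of size at least $N^{1-\sigma}$ from those with no clique larger than $N^\sigma$ (Håstad, 1999; Zuckerman, 2007). Choose $\sigma\le1/3$ with $\gamma(1+\sigma)/2<1-\sigma$.

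Given a graph, let $D_{ij}$ be 2 for adjacent vertices, 4 for distinct nonadjacent vertices, and 0 for $i=j$. This is a metric, and the rows $x_i=(D_{ij})_j$ realize it in $\ell_\infty^N$. Give each sample its own label and weight $1/N$. Put $N_0=\lceil N^{1-\sigma}\rceil$ and $\epsilon=\delta=N_0/N$.

Suppose that there is a clique of size $N_0$. Taking the midpoint of the range of each coordinate gives a point within distance 1 of all its members. Moving them there costs at most $\epsilon$. The cross-entropies of $N_0$ distinct labels at one point sum to at least $N_0\log N_0$, so

$$\mathcal R^\star(\epsilon)\ge\epsilon(1-\sigma)\log N.$$

Suppose instead that no clique is larger than $N^\sigma$, and set $\lambda=\frac{1+\sigma}2\log N$. For any $x$, the samples at distance less than 2 form a clique, and at most one is at distance less than 1. Hence

$$\sum_ie^{-\lambda\|x-x_i\|}\le1+N^\sigma e^{-\lambda}+Ne^{-2\lambda}\le1+2\epsilon.$$

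So $v_i(x)=2\epsilon+\lambda\|x-x_i\|$ defines a map into $S_{\rm CE}$. By (2),

$$\mathcal R^\star(\gamma\epsilon)+\delta\le\epsilon\Big(3+\gamma\tfrac{1+\sigma}2\log N\Big).$$

For large $N$, the two cases are separated.

**Euclidean Inputs** Let $Q$ consist of the points obtained from a sample by at most $1+2\log(1/\delta)/\log(1+\delta)$ steps of the form $q\mapsto(q+\delta x_i)/(1+\delta)$. We claim that every $x$ has some $q\in Q$ with

$$\|q-x_i\|\le(1+\delta)\|x-x_i\|\quad\text{for all }i.\tag{7}$$

Start at the sample nearest to $x$, at distance $\rho$. If (7) fails for $i$, step toward $x_i$. With $\tau=\delta/(1+\delta)$, the new point $q'$ satisfies

$$\|q'-x\|^2=(1-\tau)\|q-x\|^2+\tau\|x_i-x\|^2-\tau(1-\tau)\|q-x_i\|^2\le\frac{\|q-x\|^2}{1+\delta}.$$

A failure of (7) requires $\|q-x\|>\delta\rho$, so the process stops within the allowed number of steps.

Now minimize $\lambda\epsilon+\sum_i\mu_ia_i$ over $\lambda\ge0$, $a$ and predictions $(\alpha_q)_{q\in Q}$, subject to

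$$\ell(\alpha_q,y_i)\le a_i+\frac{\lambda}{1+\delta}\|q-x_i\|\quad\text{for all }q\text{ and }i.$$

By (7), every solution gives a feasible pair, so the value is at least $\mathcal R^\star(\epsilon)$. Conversely, a feasible pair gives a solution after multiplying $\lambda$ by $1+\delta$. The value is therefore at most $\mathcal R^\star((1+\delta)\epsilon)$. $\square$

### B.7 Technical Proofs

**Lemma B.1** (Rounding). *Suppose that (1) holds. Let $v:\mathbb R^n\to S$ be 1-Lipschitz and let $Q\subset\mathbb R^n$ be finite. There is a random pair $(U,L)$ such that $U:Q\to A$ is $L$-Lipschitz, $\mathbb EU\le v$ on $Q$, and $\mathbb EL\le\gamma$.*

*Proof.* Shift the loss so that it is nonnegative. The pairs $(u,L)$ with $L\ge0$ and $u:Q\to A$ being $L$-Lipschitz form a closed subset $\mathcal M$ of a finite-dimensional nonnegative orthant. Let $\mathcal M^+$ be its convex hull plus that orthant.

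The set $\mathcal M^+$ is closed. Indeed, Carathéodory's theorem represents the terms of a convergent sequence using a fixed number of atoms. Pass to a subsequence on which the weights converge. Atoms with positive limiting weight are bounded and converge along a further subsequence. The remaining atoms contribute nonnegative vectors, which the orthant absorbs.

Suppose that $(v|_Q,\gamma)\notin\mathcal M^+$. Separation gives nonnegative coefficients $(\mu,\epsilon)$ with

$$\langle\mu,v|_Q\rangle+\epsilon\gamma<\inf_{(u,L)\in\mathcal M}\big(\langle\mu,u\rangle+\epsilon L\big).$$

Increasing the coefficients cannot lower the right side, so we may make them all positive. Normalize $\mu$ to be a dataset on $Q\times\{1,\dots,K\}$. By (2), the left side is at least $\mathcal R^\star(\gamma\epsilon)$. The right side is at most $\mathcal C^\star(\epsilon)$. This contradicts (1). $\square$

**Lemma B.2** (Pinning). *Let $S$ be closed, convex, upward closed and bounded below, and let $w\in S$.*

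*(a) If $w$ is extreme and a random $U\in S$ has $\mathbb EU\le w$, then $U=w$.*

*(b) There is $M$ such that, for all $\eta,\Lambda>0$, there is a 1-Lipschitz path $\omega:[0,\infty)\to S$ with the following properties. It starts at $w$, has norm at most $M$, and stays within $\eta$ of $w$ until time $\Lambda$. It has a finite set $Q\ni0$ of marked times such that every random 1-Lipschitz $U:Q\to S$ with $\mathbb EU\le\omega$ satisfies $U_k(0)=w_k$ whenever $w\in B_k$.*

*Proof.* For (a), put $h=w-\mathbb EU\ge0$. Both $w-h$ and $w+h$ lie in $S$, so $h=0$. Extremality then gives $U=w$.

For (b), we use induction on the dimension of the face $F$ whose relative interior contains $w$. Let $E$ be the linear space parallel to $F$, and let $J=\{k:w\in B_k\}$. Since $S$ is upward closed, $k\notin J$ exactly when $\boldsymbol e_k\in E$. Thus $J$ is the same throughout the relative interior of $F$, and

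$$E=E_0\oplus\mathbb R^{J^c},$$

where $E_0$ consists of the vectors of $E$ supported on $J$.

Suppose that $z$ is in the relative interior of $F$ and that a random $U\in S$ has $\mathbb EU\le z$. The vector $h=z-\mathbb EU\ge0$ vanishes on $J$. The random vector $U+h\in S$ has mean $z$, so it lies in $F$. Therefore

$$(U-z)_J\in E_0,\qquad\mathbb E(U-z)_J=0.\tag{8}$$

If $E_0=\{0\}$, the constant path works. This includes the base case.

Otherwise, choose an extreme point $u$ of the $\ell_\infty$ unit ball of $E_0$. It has a negative coordinate, since otherwise a small move in direction $-u$ would lower a coordinate in $J$ without raising any. The ray from $w$ in direction $u$ therefore reaches a point $w'$ on the relative boundary of $F$. The face of $w'$ is a proper face of $F$, so it is parallel to no $\boldsymbol e_k$ with $k\in J$. Hence $w'\in B_k$ for all $k\in J$.

Let $\omega$ oscillate at unit speed between $w$ and $w+\eta'u$, for a sufficiently small $\eta'\le\eta$, until after time $\Lambda$. It then runs to $w'$ and follows one fixed path for $w'$ supplied by induction. Mark time 0, all turning times, and the marked times of the latter path.

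By induction, $U_J=\omega_J$ at the time of arrival at $w'$. We propagate this equality backward. Suppose it holds at a marked time $\tau'$, and let $\tau$ be the preceding marked time. By (8), the vector

$$\frac{\big(U(\tau)-\omega(\tau')\big)_J}{\tau'-\tau}$$

lies in $E_0$ and has mean $u$ or $-u$. Its norm is at most 1, because $U$ is 1-Lipschitz. By extremality it equals its mean, so $U_J(\tau)=\omega_J(\tau)$. Continuing to time 0 proves the claim. $\square$

**Lemma B.3** (Extension from rays). *Let $S$ be convex and upward closed, with $0\in S$. Take finitely many $w^i\in S$ with entries in $\{-s,t\}$, where $t\ge s>0$. Take unit vectors $p_i$ with pairwise distances at least $\beta\ge1$, and suppose that $\beta\rho\ge t+s+3\eta$ with $\eta\ge0$. For each $M\ge t$, the following holds for all sufficiently large $\Lambda$.*

*If $\omega^i:[\rho,\infty)\to S$ are 1-Lipschitz, have norm at most $M$, and stay within $\eta$ of $w^i$ on $[\rho,\Lambda]$, then there is a 1-Lipschitz $v:\mathbb R^n\to S$ with $v(\tau p_i)\le\omega^i(\tau)$ for all $i$ and $\tau\ge\rho$.*

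*Proof.* Define

$$v_k(x)=\min_i\inf_{\tau\ge\rho}\big(\omega^i_k(\tau)+\|x-\tau p_i\|\big).\tag{9}$$

Only the condition $v(x)\in S$ needs proof.

The rays $\{\tau p_i:\tau\ge\rho\}$ are at mutual distance at least $\beta\rho$. Indeed, the convex function $\tau'\mapsto\|\tau p_i-\tau'p_{i'}\|$ equals $\tau$ at 0 and is at least $\beta\tau$ at $\tau'=\tau$. It is therefore at least $\beta\tau$ for all $\tau'\ge\tau$.

Fix $x$, and let ray $i$ be nearest to it, at distance $d$. If $d\ge M$, then $v(x)\ge0$ and we are done. Assume that $d<M$. Choose a norm-one functional $p_i^*$ with $p_i^*(p_i)=1$, and put

$$z=\omega^i\big(\max\{\rho,p_i^*(x)\}\big)\in S.$$

All terms of (9) from ray $i$ are at least $z_k$.

If $\|x\|\ge\Lambda/2$ and $\Lambda$ is large, every other ray is at distance at least $2M$ from $x$. Its terms are at least $M$, so $v(x)\ge z$.

Now let $\|x\|<\Lambda/2$, with $\Lambda\ge\max\{4M,\rho\}$. Terms with $\tau>\Lambda$ are at least $M$, which is at least every coordinate of the two comparison vectors below. Among the remaining terms, those from ray $i$ are at least $w^i_k-\eta+d$. Those from other rays are at least

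$$-s-\eta+\max\{\beta\rho-d,\ d\}.\tag{10}$$

If $d\le\eta$, then (10) is at least $t+\eta\ge z_k$, so $v(x)\ge z$.

If $d>\eta$, put $h=d-\eta$. The terms from ray $i$ are at least $w^i_k+h\ge[1-h/s]_+w^i_k$. Since $t\ge s$, the quantity (10) is at least

$$\max\{t-h,\ h-s\}\ge[1-h/s]_+\,t.$$

Hence $v(x)\ge[1-h/s]_+w^i$, and this vector lies in $S$ by convexity. $\square$
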